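\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Exact Conditions for Adaptive Confidence Sets in $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Honest $L^2$-confidence sets that adapt between two Sobolev-type balls of probability densities are studied in any dimension, for any positive smoothness, and without a bound on the densities. For every critical region described by high-frequency wavelet energies, the problem is reduced to a testing problem in a Gaussian shift experiment, with no asymptotic loss in constants or in error probabilities. For the separated models of Bull and Nickl this gives a condition that is necessary and sufficient at each pair of significance levels, and the exact optimal radius when the separation is too small. If the diameter is to adapt in mean, the separation must grow by a power of $\log n$, and this threshold is also found with its constant.
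\end{abstract}

\section{Introduction}

A probability density can be estimated at the optimal rate without knowledge of its smoothness, but an honest confidence set cannot always be made correspondingly small. For $L^2$-loss the obstruction is understood at the level of rates, see \cite{B04,JL03,CL06,RV06,BN} and Chapter 8 of \cite{GN16}. Adaptation is free when the smoothness varies by at most a factor of two, and over longer ranges a critical region has to be deleted from the model.

In this article we ask which critical regions suffice once the significance levels have been fixed. We give an exact answer for regions defined by the distance to the smoother class, and for all regions defined by the energies of the high wavelet levels.

Consider first separation by distance. Let $X_1,\dots,X_n$ be i.i.d.\ with density $f\in L^2=L^2([0,1]^d)$. For $0<r<s$ let $\Sigma(s)\subset\Sigma(r)$ be the Sobolev-type balls of densities of radius $B$ defined in Section \ref{setting}, and assume that $\Sigma(s)$ is not empty. The rates of estimation over these two balls are
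$$\eps_n=n^{-s/(2s+d)},\qquad \bar\eps_n=n^{-r/(2r+d)}.$$
As in \cite{BN}, the size $|C|$ of a set $C\subset L^2$ is the infimum of the radii of the balls that contain it, $\|f-G\|_2$ is the distance from $f$ to a set $G$, and
$$\tilde\Sigma(r,\rho)=\{f\in\Sigma(r):\|f-\Sigma(s)\|_2\ge\rho\}.$$
Fix $0<\alpha,\alpha'<1$ and models $\Sigma(s)\subset\mathcal P_n\subset\Sigma(r)$. A confidence set $C_n=C(X_1,\dots,X_n)$ is \emph{honest} for $\mathcal P_n$ if
$$\liminf_n\inf_{f\in\mathcal P_n}\Pr_f\{f\in C_n\}\ge1-\alpha,$$
and \emph{adaptive} if, for some $M$ and all $n$,
$$\sup_{f\in\Sigma(s)}\Pr_f\{|C_n|>M\eps_n\}\le\alpha',\qquad \sup_{f\in\mathcal P_n}\Pr_f\{|C_n|>M\bar\eps_n\}\le\alpha'.$$

Bull and Nickl \cite[Theorem 1]{BN} treat $\mathcal P_n=\Sigma(s)\cup\tilde\Sigma(r,\rho_n)$ for $d=1$ and $r>1/2$. They construct honest adaptive sets if $s\le2r$, or if $\rho_n$ exceeds a large multiple of $n^{-2r/(4r+1)}$. Conversely they show that, for $s>2r$, the existence of such sets at all levels $\alpha,\alpha'$ forces $\liminf_n\rho_nn^{2r/(4r+1)}>0$.

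To state the exact condition, put $b_j=B^22^{-2jr}$ and $N_j=(2^d-1)2^{jd}$, and for $v>0$ let
\begin{equation}\label{Delta}
\Delta_n(v)^2=\max\Big\{\sum_{j\in\mathbb Z}a_j:\ 0\le a_j\le b_j,\ \ \sum_{j\in\mathbb Z}\frac{a_j^2}{2N_j}\le\frac{v^2}{n^2}\Big\}.
\end{equation}
With $\Phi$ the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, define, for $\alpha+\alpha'<1$,
$$\rho_n^*=\Delta_n\big(\kappa(z_\alpha+z_{\alpha'})\big),\qquad\text{where }\ \kappa=\max_{f\in\Sigma(s)}\|f\|_2 .$$

\begin{theorem}\label{main}
Let $d\ge1$, $0<r<s$, $0<\alpha,\alpha'<1$, and let $\rho_n\ge0$ be any sequence.\newline
A) An honest and adaptive confidence set for $\Sigma(s)\cup\tilde\Sigma(r,\rho_n)$ exists if and only if one of the following holds:\newline
i) $s\le2r$;\newline
ii) $\alpha+\alpha'\ge1$;\newline
iii) $\alpha+\alpha'<1$ and $\liminf_n\rho_n/\rho_n^*\ge1$.\newline
B) Suppose $s>2r$, $\alpha+\alpha'<1$ and $\limsup_n\rho_n/\rho_n^*<1$. If $C_n$ is honest for $\Sigma(s)\cup\tilde\Sigma(r,\rho_n)$ and $\sup_{f\in\Sigma(s)}\Pr_f\{|C_n|>\delta_n\}\le\alpha'$, then
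$$\liminf_n\delta_n/\rho_n^*\ge1.$$
The value $\delta_n=(1+o(1))\rho_n^*$ is attained by a set that is honest for all of $\Sigma(r)$.
\end{theorem}

The sequence $\rho_n^*$ has order $n^{-2r/(4r+d)}$, see (\ref{scale}) below. So Theorem \ref{main} contains the theorem of Bull and Nickl and closes the gap between its two halves, the boundary case included. It also covers $r\le d/2$, where the densities may be unbounded. Part B shows that the transition is abrupt. Separation by $\rho_n^*$ reduces the radius on $\Sigma(s)$ to order $\eps_n$, whereas separation by $0.99\rho_n^*$ does not even improve the constant available with no separation. The factor $\kappa>1$ reflects that the noise level depends on the unknown density. In particular the uniform density, around which the lower bound of \cite{BN} is built, is not least favourable.

The window $s\le2r$ was found in \cite{JL03,CL06,RV06}, and separated models were introduced for confidence bands by Hoffmann and Nickl \cite{HN11}. The results of \cite{BN} have since been carried over to $L^p$-loss \cite{C13}, to binary regression \cite{MS18,AL26} and to locally private data \cite{KR26}, and the associated tests of regularity are studied in \cite{C15,G19}. These papers determine the order of the separation. For instance, Aronow and Lopatto \cite{AL26} do so for bounded regression functions of any positive smoothness in any dimension, with a lower bound for $2\alpha+\alpha'<1$. Nickl and Szab\'o \cite{NS16} obtain sharp results of a different kind, for self-similar signals in Gaussian noise. Exact constants for testing a \emph{simple} hypothesis in white noise are classical, see Ermakov \cite{E90,E17} and Ingster and Suslina \cite{IS03}. The extremal problem (\ref{Delta}) and the use of priors with random signs come from that theory.

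A shell around $\Sigma(s)$ is only one possible critical region. In Theorem \ref{general} the region is an arbitrary set of sequences of wavelet energies, with no convexity or monotonicity, and both the existence of adaptive sets and the optimal radius are read off from a Gaussian testing problem. Asymptotic equivalence with white noise cannot give this, since it fails at low smoothness \cite{BZ98}. We show instead that the empirical energies are jointly close to Gaussian, and that they are asymptotically sufficient for a family of least favourable mixtures. In Theorem \ref{mean} we ask for a bound on the moments of $|C_n|$, in the spirit of \cite{CL06}. A separation of the order found in \cite{BN} is then insufficient, and we determine the one that is needed. Throughout we adapt between two given balls; the iterated separation used in \cite{BN} for a continuum of classes is not considered.

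Section \ref{setting} fixes the notation, Section \ref{results} states the further results, and Section \ref{proofs} contains all proofs.

\section{The Setting}\label{setting}

\subsection{Wavelets and Balls of Densities}

Let $\{\psi_\lambda:\lambda\in\mathcal Z_j,\ j\ge J_0\}$ be a tensor product Cohen--Daubechies--Vial basis of $L^2$ of regularity $S>\max(s,1)$, see \cite{CDV93} and \cite[Section 4.3]{GN16}. Level $J_0$ consists of the scaling functions, whose span contains the constants. For $j>J_0$ there are $N_j$ wavelets at level $j$. Each is attached to a point $x_\lambda$ of the grid $2^{-j}\{0,\dots,2^j-1\}^d$, and every grid point is used $2^d-1$ times. The function $\psi_\lambda$ vanishes at distance more than $C2^{-j}$ from $x_\lambda$, is bounded by $C2^{jd/2}$, and has Lipschitz constant $\Lip(\psi_\lambda)\le C2^{j(d/2+1)}$.

Write $Q_j$ for the orthogonal projection onto level $j$ and $K_j=\sum_{l<j}Q_l$. We use the same letters for the kernels, which are bounded by $CN_j$. Set
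$$\|f\|_{t,2}=\sup_{j\ge J_0}2^{jt}\|Q_jf\|_2,\qquad \Sigma(t)=\Big\{f\ge0:\int f=1,\ \|f\|_{t,2}\le B\Big\}.$$
For $d=1$ these are the classes of \cite{BN}. For $0<t<S$ the norm is equivalent to that of the Besov space $B^t_{2\infty}$. The sets $\Sigma(t)$ are convex and compact in $L^2$, and every density satisfies $\|f\|_2\ge\|Q_{J_0}f\|_2\ge1$.

\subsection{Tail Spectra and a Gaussian Experiment}

Choose integers $j_n>J_0$ with $2^{j_n}\simeq n^{2/(3s+d)}$, and abbreviate $K=K_{j_n}$. Below this level, energy of order $\eps_n^2$ is easy to detect. Above it, the energy of a density in $\Sigma(s)$ is lost in the noise. The \emph{tail spectrum} of $f\in\Sigma(r)$ is
$$e(f)=(e_j(f))_{j\ge j_n}\in\mathbb A_n:=\prod_{j\ge j_n}[0,b_j],\qquad e_j(f)=\|Q_jf\|_2^2,$$
so that $\|e(f)\|_1=\|f-Kf\|_2^2$. To $a\in\mathbb A_n$ we attach the vector
$$\mu(a)=\Big(\frac{na_j}{\kappa\sqrt{2N_j}}\Big)_{j\ge j_n}\in\ell^2 .$$
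We write $|\mu|$ for its Euclidean norm.

In the Gaussian experiment one observes $y=\mu+\xi$, where the $\xi_j$ are independent standard normal variables. A test is a measurable function $\phi$ of $y$ with values in $[0,1]$. Its power is $\pi_\phi(\mu)=E\phi(\mu+\xi)$, and it has level $\alpha'$ if $\pi_\phi(0)\le\alpha'$. If a convex set of means has distance $u>0$ from the origin, then some unit vector $w$ satisfies $\langle w,\mu\rangle\ge u$ on the set. By the Neyman--Pearson lemma, the best power that a test of level $\alpha'$ can guarantee on a convex set at distance $u\ge0$ is therefore
\begin{equation}\label{NP}
\Phi(u-z_{\alpha'}).
\end{equation}

The maximum in (\ref{Delta}) is attained at $a_j=\min(\theta N_j,b_j)$, where $\theta$ makes the quadratic constraint an equality. By scaling, $\Delta_n(v)^2=B^2F(v/(nB^2))$ for a positive, concave, nondecreasing function $F$ on $(0,\infty)$ that depends only on $r$ and $d$. Shifting the index by one shows that $F(2^{2r+d/2}x)=2^{2r}F(x)$. Hence $F$ is continuous and strictly increasing, and
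\begin{equation}\label{scale}
\Delta_n(v)=B^{d/(4r+d)}\,(v/n)^{2r/(4r+d)}\,\omega\big(\log_2(nB^2/v)\big)
\end{equation}
for a positive continuous function $\omega$ of period $2r+d/2$. Thus $\log\Delta_n(v)$ is a strictly increasing function of $\log(v/n)$ which, together with its inverse, is uniformly continuous. We refer to this as the \emph{regularity of $\Delta_n$}. For $\rho_n=Mn^{-2r/(4r+d)}$, the inequality in Theorem \ref{main} Aiii) becomes
$$M\ge B^{d/(4r+d)}\big(\kappa(z_\alpha+z_{\alpha'})\big)^{2r/(4r+d)}\max\omega .$$

\section{Adaptive Confidence Sets under General Restrictions}\label{results}

\subsection{Arbitrary Critical Regions}

For any set $A\subset\mathbb A_n$ of permitted tail spectra, consider the model
$$\mathcal P_n(A)=\Sigma(s)\cup\{f\in\Sigma(r):e(f)\in A\}.$$

\begin{definition}
The Gaussian radius $G_n(A,\alpha)$ is the infimum of those $\delta\ge0$ for which some test $\phi$ of level $\alpha'$ satisfies $\pi_\phi(\mu(a))\ge1-\alpha$ for all $a\in A$ with $\|a\|_1>\delta^2$.
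\end{definition}

\begin{theorem}\label{general}
Let $d\ge1$, $0<r<s$ and $0<\alpha'<1$. There are $M<\infty$ and $\eta_n\to0$ such that the following holds for every $n$, every $A\subset\mathbb A_n$ and every $\alpha\in[0,1]$.\newline
A) Some confidence set has coverage at least $1-\alpha-\eta_n$ on $\mathcal P_n(A)$, satisfies $|C_n|\le M\bar\eps_n$, and has
$$\sup_{f\in\Sigma(s)}\Pr_f\{|C_n|>G_n(A,\alpha)+M\eps_n\}\le\alpha'.$$
B) If $C_n$ has coverage at least $1-\alpha$ on $\mathcal P_n(A)$ and $\sup_{f\in\Sigma(s)}\Pr_f\{|C_n|>\delta\}\le\alpha'$, then
$$(1+\eta_n)\delta\ge G_n(A,\alpha+\eta_n).$$
Consequently an honest and adaptive confidence set for a sequence $\mathcal P_n(A_n)$ exists if and only if $G_n(A_n,\alpha_n)=O(\eps_n)$ for some $\alpha_n\to\alpha$.
\end{theorem}

We evaluate this criterion in two cases. In the second, which is not convex, a density is admitted as soon as one of its levels stands out from the noise.

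\begin{corollary}\label{cor}
Let $s>2r$ and $\alpha+\alpha'<1$.\newline
A) Let the sets $A_n$ be convex. An honest and adaptive confidence set for $\mathcal P_n(A_n)$ exists if and only if, for some $M$,
$$\liminf_n\ \inf\{|\mu(a)|:a\in A_n,\ \|a\|_1>M\eps_n^2\}\ge z_\alpha+z_{\alpha'}.$$
B) Let $H_n$ be finite nonempty sets of levels $j\ge j_n$. Let $u_{nj}\le nb_j/(\kappa\sqrt{2N_j})$ satisfy $\min_{j\in H_n}u_{nj}\to\infty$, and put
$$A_n=\{a\in\mathbb A_n:\mu_j(a)\ge u_{nj}\text{ for some }j\in H_n\}.$$
An honest and adaptive confidence set for $\mathcal P_n(A_n)$ exists if and only if
\begin{equation}\label{kraft}
\sup_n\sum_{j\in H_n}e^{-(u_{nj}-x)^2/2}<\infty\quad\text{for every }x<z_{\alpha/(1-\alpha')}.
\end{equation}
\end{corollary}

For a common threshold $u_n$ on a number of levels of order $\log n$, condition (\ref{kraft}) reads $\liminf_n(u_n-\sqrt{2\log\log n})\ge z_{\alpha/(1-\alpha')}$. Take $u_n$ of this size and use all levels at which it can be reached. The model then contains densities at distance $n^{-t+o(1)}$ from $\Sigma(s)$ for every $t$ strictly between $2r/(4r+d)$ and $s/(2s+d)$. Separation by distance has to discard all of these.

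\subsection{Adaptation in Mean}

A bound on $E_f|C_n|^q$ allows the confidence set to be large only with polynomially small probability. This changes the order of the separation. For $s>2r$ and $q>0$ put
$$\gamma=\frac{s}{2s+d}-\frac{2r}{4r+d}>0,\qquad \rho_n^{(q)}=\Delta_n\big(\kappa\sqrt{2q\gamma\log n}\big)\simeq\Big(\frac{\sqrt{\log n}}{n}\Big)^{2r/(4r+d)}.$$

\begin{theorem}\label{mean}
Let $d\ge1$, $s>2r>0$, $q>0$ and $\mathcal P_n=\Sigma(s)\cup\tilde\Sigma(r,\rho_n)$.\newline
A) If $\liminf_n\rho_n/\rho_n^{(q)}>1$, there is a confidence set with $\inf_{f\in\mathcal P_n}\Pr_f\{f\in C_n\}\to1$ such that, for some $M$ and all $n$, $|C_n|\le M\bar\eps_n$ and
\begin{equation}\label{moment}
\sup_{f\in\Sigma(s)}E_f|C_n|^q\le M\eps_n^q.
\end{equation}
B) If $\liminf_n\rho_n/\rho_n^{(q)}<1$, every confidence set that satisfies (\ref{moment}) for some $M$ has
$$\liminf_n\inf_{f\in\mathcal P_n}\Pr_f\{f\in C_n\}=0.$$
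\end{theorem}

This threshold does not depend on $\alpha$. The case $\liminf_n\rho_n/\rho_n^{(q)}=1$ is not decided here. The way in which small error probabilities enlarge a testing radius is known for simple hypotheses in Gaussian noise, see \cite{JN12,K26} and the references there.

\section{Proofs}\label{proofs}

The letters $c,C$ denote positive constants that depend only on the fixed parameters and the basis, and may change between occurrences. We take $n$ large. Terms $o(1)$ and $n^{o(1)}$ are uniform in the densities, spectra, tests and confidence sets involved. We assume that $|C_n|$ is measurable, and that $1\{f\in C_n\}$ is jointly measurable in $f$ and the data.

Besides $j_n$ we use levels $l_n,\bar l_n,J_n$ with
$$2^{l_n}\simeq n^{1/(2s+d)},\qquad 2^{\bar l_n}\simeq n^{1/(2r+d)},\qquad 2^{J_n}\simeq n^{2/(3r+d)},$$
and we set $I_n=\{j:j_n\le j<J_n\}$, which has $O(\log n)$ elements. These choices give
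\begin{equation}\label{levels}
N_{J_n}\le n^{2-c},\qquad N_{j_n}^{1/2}/n\le n^{-c}\eps_n^2,
\end{equation}
\begin{equation}\label{invisible}
\sup_{a\in\mathbb A_n}\sum_{j\ge J_n}\mu_j(a)^2\le n^{-c},\qquad \sup_{f\in\Sigma(s)}|\mu(e(f))|\le n^{-c}.
\end{equation}

\subsection{Some Preliminary Inequalities}

Let $Z_i$ be i.i.d.\ centred vectors in a separable Hilbert space, with $\|Z_i\|\le b$ and $E\langle Z_i,u\rangle^2\le v^2\|u\|^2$ for all $u$. Talagrand's inequality in the form of Bousquet \cite{Bo03} implies that, for $0<\eta\le1$ and $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{tal}
\Big\|\sum_{i\le k}Z_i\Big\|\le(1+\eta)\big(kE\|Z_1\|^2\big)^{1/2}+v\sqrt{2kt}+2bt/\eta .
\end{equation}
Let $\zeta_k\le b$ be supermartingale differences with conditional second moments $V_k$. Freedman's inequality \cite{F75} gives
\begin{equation}\label{freed}
\Pr\Big\{\sum_k\zeta_k\ge x,\ \sum_kV_k\le v\Big\}\le\exp\Big(-\frac{x^2}{2(v+bx)}\Big).
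\end{equation}
Finally, the total variation distance between $N(m,\sigma^2I)$ and $N(m',\sigma^2I)$ is at most $|m-m'|/\sigma$. In dimension $k$, that between $N(m,\sigma^2I)$ and $N(m,\tau^2I)$ is at most $C\sqrt k\,|\tau^2/\sigma^2-1|$.

The next lemma takes the place of a bound on $\|f\|_\infty$.

\begin{lemma}\label{kernel}
For $f\in\Sigma(r)$, $j,l>J_0$ and $u$ in the range of $Q_j$,
\begin{equation}\label{weak}
\int u^2f\le C2^{-cj}N_j^{1/2}\|u\|_2^2,
\end{equation}
\begin{equation}\label{cov}
\Big|\iint\frac{Q_j(x,y)Q_l(x,y)}{\sqrt{N_jN_l}}f(x)f(y)\,dx\,dy-1_{\{j=l\}}\|f\|_2^2\Big|\le C2^{-c\min(j,l)}.
\end{equation}
\end{lemma}

\begin{proof}
Write $f=v+w$, where $v=K_mf$ and $m=\lfloor j/(2d+2)\rfloor$. Then $\|w\|_2\le C2^{-mr}$ and $\|v\|_\infty\le C2^{md/2}$, and both $\Lip(v)$ and $\Lip(v^2)$ are at most $C2^{j/2}$. For $\lambda\in\mathcal Z_j$,
$$\int\psi_\lambda^2f\le\|v\|_\infty+\|\psi_\lambda\|_\infty\|w\|_2\le C2^{-cj}N_j^{1/2}.$$
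The supports at one level have bounded overlap, so $u^2\le C\sum_\lambda\langle u,\psi_\lambda\rangle^2\psi_\lambda^2$, and (\ref{weak}) follows.

For (\ref{cov}) substitute $2f(x)f(y)=f(x)^2+f(y)^2-(f(x)-f(y))^2$. We have $\int Q_j(x,y)Q_l(x,y)dy=1_{\{j=l\}}Q_j(x,x)$, and $Q_j(x,y)$ vanishes for $|x-y|>C2^{-j}$. Therefore
$$N_j^{-1}\iint Q_j(x,y)^2(f(x)-f(y))^2\,dx\,dy\le C2^{-2j}\Lip(v)^2+C\|w\|_2^2\le C2^{-cj}.$$
By the Cauchy--Schwarz inequality this bounds the contribution of $(f(x)-f(y))^2$. What remains is $1_{\{j=l\}}N_j^{-1}\sum_{\lambda\in\mathcal Z_j}\int f^2\psi_\lambda^2$. In this expression we replace $f^2$ by $v^2$, then $\int v^2\psi_\lambda^2$ by $v(x_\lambda)^2$, then the Riemann sum by $\int v^2$, and finally $\int v^2$ by $\int f^2$. The total error is at most $C\|w\|_2+C2^{-j}\Lip(v^2)\le C2^{-cj}$.
\end{proof}

\subsection{A Gaussian Approximation for the Empirical Energies}

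For $l_n\le j<J_n$ consider the usual unbiased estimator of $e_j=e_j(f)$, and its normalisation:
$$U_j=\frac2{n(n-1)}\sum_{i<k}Q_j(X_i,X_k),\qquad T_j=\frac{nU_j}{\sqrt{2N_j}},\qquad m_j=E_fT_j=\frac{ne_j}{\sqrt{2N_j}}.$$
With $q_j(x,y)=N_j^{-1/2}(Q_j(x,y)-Q_jf(x)-Q_jf(y)+e_j)$, the Hoeffding decomposition reads $T_j=m_j+\ell_j+D_j$, where
$$\ell_j=\sqrt{\frac2{N_j}}\sum_i(Q_jf(X_i)-e_j),\qquad D_j=\frac{\sqrt2}{n-1}\sum_{i<k}q_j(X_i,X_k).$$
Write $T$ and $m$ for the vectors indexed by $j\in I_n$. As in Hall \cite{H84}, we treat the degenerate part as a martingale.

\begin{proposition}\label{clt}
There is $c_0>0$ such that the following holds for all $f\in\Sigma(r)$.\newline
a) With probability at least $1-e^{-n^c}$, $|\ell_j|\le n^{-c}(1+m_j)$ for all $l_n\le j<J_n$.\newline
b) If $\sum_{l_n\le j<J_n}w_j^2\le1$ and $0\le x\le\log n$, then
$$\Pr_f\Big\{\sum_jw_jD_j>x\Big\}\le C\exp\big(-x^2/(2\|f\|_2^2)\big).$$
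c) Suppose $\max_{j\in I_n}m_j\le\log n$ and $\tau\ge n^{-c_0}$, and let $\xi$ be standard normal and independent of the data. Then the law of $T+\tau\xi$ is within $n^{-c_0}$ of $N(m,(\|f\|_2^2+\tau^2)I)$ in total variation.
\end{proposition}

\begin{proof}
a) The summands of $\ell_j$ are bounded by $Ce_j^{1/2}\le n^{-c}$, and (\ref{weak}) gives $E\ell_j^2\le n^{-c}m_j$. The claim follows from Bernstein's inequality.

For the other parts regard $q_j$ as an integral operator on $L^2(f)$. We claim that
\begin{equation}\label{qb}
\begin{gathered}
\big|\langle q_j,q_l\rangle_{\HS}-1_{\{j=l\}}\|f\|_2^2\big|\le n^{-c},\qquad \|q_j\|_{\op}\le n^{-c},\\
\|q_j\|_\infty+\sup_x\int q_j(x,y)^2f(y)\,dy\le n^{1-c}.
\end{gathered}
\end{equation}
By (\ref{weak}), the squared Hilbert--Schmidt distance between $q_j$ and $N_j^{-1/2}Q_j$ is at most $2N_j^{-1}\int(Q_jf)^2f\le CN_j^{-1/2}$. So the first bound follows from (\ref{cov}). The quadratic form of the kernel $Q_j$ at $h\in L^2(f)$ is $\|Q_j(hf)\|_2^2$, which is at most $C2^{-cj}N_j^{1/2}\int h^2f$ by duality and (\ref{weak}). Centring composes the operator with orthogonal projections, so the second bound follows. Lastly, $N_j^{1/2}q_j(x,\cdot)$ is the centred version of $u=Q_j(x,\cdot)-Q_jf$, and $\|u\|_2^2+\|u\|_\infty\le CN_j$. Both terms in the last bound are therefore at most $CN_j^{1/2}$, and (\ref{levels}) applies.

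b) Let $H=\sum_jw_jq_j$. Then $\|H\|_{\HS}^2\le\|f\|_2^2+n^{-c}$, and $H$ satisfies the other bounds in (\ref{qb}) with a smaller $c$. The variable $\sum_jw_jD_j$ is a sum of martingale differences $\zeta_k$ with conditional second moments $V_k$, given by
$$\zeta_k=\frac{\sqrt2}{n-1}\sum_{i<k}H(X_i,X_k),\qquad V_k=\frac2{(n-1)^2}\Big\|\sum_{i<k}H(X_i,\cdot)\Big\|_{L^2(f)}^2 .$$
Given $X_k$, the summands of $\zeta_k$ are independent, centred and bounded by $n^{-c}$, and their total variance is at most $n^{-c}$. Bernstein's inequality gives $\max_k|\zeta_k|\le n^{-c'}$ outside an event of probability $e^{-n^{c'}}$, for some $c'>0$.

Next apply (\ref{tal}) to the vectors $H(X_i,\cdot)$, with $v=\|H\|_{\op}$, $b=n^{(1-c)/2}$ and $t=1/\eta=n^{c/8}$. Outside an event of probability $ne^{-t}$, the norm in $V_k$ is at most $\sqrt{k-1}\,\|H\|_{\HS}+Cn^{1/2-c/8}$ for all $k$. After decreasing $c'$, this gives $\sum_kV_k\le\|f\|_2^2+n^{-c'}$. Now apply (\ref{freed}) to $\min(\zeta_k,n^{-c'})$. As $x\le\log n$ and $\|f\|_2\ge1$, all error terms are absorbed by the constant $C$.

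c) Now let $\zeta_k$ be the vector with coordinates $\zeta_{kj}=\frac{\sqrt2}{n-1}\sum_{i<k}q_j(X_i,X_k)$, $j\in I_n$, and let $D=\sum_k\zeta_k$. The conditional covariance matrix $V_k$ of $\zeta_k$ has entries
$$V_k^{jl}=\frac2{(n-1)^2}\sum_{i,i'<k}\Gamma_{jl}(X_i,X_{i'}),\qquad \Gamma_{jl}(x,x')=\int q_j(x,y)q_l(x',y)f(y)\,dy.$$
The kernel $\Gamma_{jl}$ is centred in each argument. By (\ref{qb}),
$$E\Gamma_{jl}(X_1,X_1)^2\le E(\Gamma_{jj}\Gamma_{ll})(X_1,X_1)\le Cn^{1-c},\qquad E\Gamma_{jl}(X_1,X_2)^2\le\|q_j\|_{\op}^2\|q_l\|_{\HS}^2\le n^{-c}.$$
Hence $E|V_k^{jl}-EV_k^{jl}|\le n^{-1-c}$. Also $E\zeta_{kj}^2\le C/n$, and conditioning on $X_k$ gives
$$E\zeta_{kj}^4\le Cn^{-4}\big(n\|q_j\|_\infty^2\|q_j\|_{\HS}^2+n^2E\Gamma_{jj}(X_1,X_1)^2\big)\le n^{-1-c}.$$
It follows that $E|\zeta_{kj}|^3\le n^{-1-c}$.

Let $\zeta_k'\sim N(0,EV_k)$ be independent of each other and of the data. Let $F$ have all partial derivatives of orders one to three bounded by $R$. We exchange $\zeta_k$ for $\zeta_k'$, one index at a time, and expand $F$ about $\sum_{i<k}\zeta_i+\sum_{i>k}\zeta_i'$. The first order terms have mean zero. The means of the second order terms differ by at most $R\sum_{j,l}E|V_k^{jl}-EV_k^{jl}|$, and the remainders have mean at most $CR|I_n|^3n^{-1-c}$. Summation over $k$ gives $|EF(D)-EF(\sum_k\zeta_k')|\le Rn^{-c}$.

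The Gaussian vector $\sum_k\zeta_k'$ has covariances $\frac n{n-1}\langle q_j,q_l\rangle_{\HS}$. By (\ref{qb}) and interpolation between Gaussian laws, it can be replaced by $\|f\|_2\xi$ at a further cost $Rn^{-c}$. Since $E\ell_j^2\le n^{-c}\log n$, we obtain
$$|EF(T-m)-EF(\|f\|_2\xi)|\le Rn^{-c}.$$
For measurable $0\le\phi\le1$ this applies to $F(t)=E\phi(m+t+\tau\xi)$ with $R=Cn^{3c_0}$. Take $c_0=c/5$.
\end{proof}

Let $\hat f_n=n^{-1}\sum_iK_{l_n}(X_i,\cdot)$, and define $\bar f_n$ in the same way with $\bar l_n$. For a unit vector $u$ in the range of $K_j$ we have $\int u^2f\le\|u\|_\infty\|f\|_2\le CN_j^{1/2}$. So (\ref{tal}) applies to the vectors $K_j(X_i,\cdot)-K_jf$, with $\eta=1$ and with $v^2$, $b$ and $t$ all of order $N_j^{1/2}$. Together with parts a) and b) of Proposition \ref{clt}, this shows that the event $\Omega_n$ on which
\begin{equation}\label{Omega}
\begin{gathered}
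\|\hat f_n-K_{l_n}f\|_2\le C_0\eps_n,\qquad \|\bar f_n-f\|_2\le C_0\bar\eps_n,\\
|T_j-m_j|\le\tfrac12m_j+\tfrac18\log n\qquad(l_n\le j<J_n)
\end{gathered}
\end{equation}
has probability at least $1-e^{-c(\log n)^2}$ for all $f\in\Sigma(r)$, if $C_0$ is large enough. We write $\bar C_n$ for the closed ball of radius $C_0\bar\eps_n$ about $\bar f_n$.

\subsection{From Gaussian Tests to Confidence Sets}

Let $\mathcal E_n$ be the observable event
$$\|\hat f_n-\Sigma(s)\|_2\le L_0\eps_n,\qquad \sum_{l_n\le j<j_n}U_j\le L_0\eps_n^2,\qquad \max_{j\in I_n}T_j\le\tfrac14\log n .$$
By (\ref{levels}), (\ref{invisible}) and (\ref{Omega}) we can fix $L_0$ so that $\Omega_n\subset\mathcal E_n$ whenever $f\in\Sigma(s)$. Conversely, for $f\in\Sigma(r)$, on $\Omega_n\cap\mathcal E_n$ we have $\sum_{l_n\le j<j_n}e_j\le(2L_0+1)\eps_n^2$. Hence on this event, for a constant $L$,
\begin{equation}\label{close}
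\|Kf-\hat f_n\|_2\le L\eps_n,\qquad \|Kf-\Sigma(s)\|_2\le L\eps_n,\qquad \max_{j\in I_n}m_j\le\log n.
\end{equation}
Call $f\in\Sigma(r)$ \emph{close} if it satisfies the last two conditions, which do not involve the data. We increase $L$ so that $\|f-Kf\|_2\le L\eps_n$ on $\Sigma(s)$ and all elements of $\Sigma(s)$ are close. By the triangle inequality,
\begin{equation}\label{tail}
\|f-Kf\|_2\ge\rho-L\eps_n\quad\text{for every close }f\in\tilde\Sigma(r,\rho).
\end{equation}

\begin{proposition}\label{upper}
There is $\eta_n\to0$ such that, for every $n$, every $\delta\ge0$ and every test $\phi$ of level $\alpha'$, some confidence set satisfies $|C_n|\le C_0\bar\eps_n$,
$$\sup_{f\in\Sigma(s)}\Pr_f\{|C_n|>\delta+2L\eps_n\}\le\alpha',$$
and, for all $f\in\Sigma(r)$,
$$\Pr_f\{f\notin C_n\}\le\eta_n+\big(1-\pi_\phi(\mu(e(f)))\big)\,1\{f\text{ is close and }\|f-Kf\|_2>\delta+L\eps_n\}.$$
\end{proposition}

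\begin{proof}
If $\delta+2L\eps_n\ge C_0\bar\eps_n$, take $\bar C_n$. Otherwise we first construct a randomised set. The idea is to add noise to $T$ until its variance is $\kappa^2$, whatever $f$ may be. Let
$$\hat\tau^2=\max\big(\kappa^2-\|\hat f_n\|_2^2,(\log n)^{-2}\big).$$
Put $Y_j=(T_j+\hat\tau\xi_j)/\kappa$ for $j\in I_n$, and $Y_j=\xi_j$ for $j\ge J_n$.

Define $\tau$ like $\hat\tau$, with $f$ in place of $\hat f_n$. On $\Omega_n$ we have $\|\hat f_n-f\|_2\le n^{-c}$, hence $|\hat\tau^2/\tau^2-1|\le n^{-c}$. Conditioning on the data, we see that replacing $\hat\tau$ by $\tau$ changes the law of $Y$ by $o(1)$ in total variation. If $f$ is close, then $\|f\|_2\le\kappa+n^{-c}$, and so
$$\kappa^2\le\|f\|_2^2+\tau^2\le\kappa^2+2(\log n)^{-2}.$$
Proposition \ref{clt}c), (\ref{invisible}) and the bounds for distances between Gaussian laws now give
\begin{equation}\label{transfer}
E_f\phi(Y)=\pi_\phi(\mu(e(f)))+o(1)\quad\text{for all close }f.
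\end{equation}

On $\mathcal E_n$ we report, with probability $1-\phi(Y)$, the closed ball of radius $\delta+2L\eps_n$ about $\hat f_n$. In all other cases we report $\bar C_n$. On $\Omega_n$ the set can miss $f$ only when the first ball is reported. By (\ref{close}), $f$ is then close and $\|f-Kf\|_2>\delta+L\eps_n$. The coverage bound follows from (\ref{transfer}). For $f\in\Sigma(s)$, (\ref{transfer}) and (\ref{invisible}) show that $\bar C_n$ is reported with probability at most $\pi_\phi(0)+o(1)$.

To remove the randomisation, compute all statistics from $X_1,\dots,X_{n-1}$. Proposition \ref{clt} and (\ref{Omega}) remain valid, since the normalisations change by factors $1+O(1/n)$. All auxiliary variables can be generated from one uniform variable, for which we substitute the fractional part of $n$ times the first coordinate of $X_n$. This fractional part is exactly uniform if the density is constant on the grid cubes of side $1/n$. By compactness such densities approximate $\Sigma(r)$ uniformly in $L^1$, so all probabilities change by $o(1)$.

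Finally we apply the construction to $(1-\eta_n')\phi$, with $\eta_n'\to0$ so slowly that $\eta_n'\alpha'$ exceeds the error in the probability of reporting $\bar C_n$. This costs at most $\eta_n'$ in coverage. For the finitely many remaining $n$, take $C_n$ to be a single point and $\eta_n=1$.
\end{proof}

\subsection{Least Favourable Mixtures}

A density that attains $\kappa$ may vanish or be unbounded, and mollifying it can take it out of $\Sigma(s)$. We avoid this by averaging over many bandwidths.

\begin{lemma}\label{base}
Let $p=\lceil\sqrt{\log n}\rceil$. There is $g=g_n\in\Sigma(s)$ with
$$Kg=g,\qquad g\ge1/p,\qquad \|g\|_\infty+\Lip(g)\le2^{Cp}=n^{o(1)},\qquad \sigma:=\|g\|_2\ge\kappa-C/p.$$
\end{lemma}

\begin{proof}
Take $f\in\Sigma(s)$ with $\|f\|_2=\kappa$, and a smooth probability density $\chi$ with compact support in $(0,1)^d$. For $0<h\le1/2$ define the positive operator
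$$P_hu(x)=\int u((1-h)x+hy)\chi(y)\,dy.$$
On the Sobolev spaces $H^k$ of integer order $k\ge0$,
$$\|P_h\|_{H^k\to H^k}\le C,\qquad\|P_h-I\|_{H^{k+1}\to H^k}\le Ch,\qquad\|P_h\|_{H^k\to H^{k+1}}\le C/h.$$
These follow, respectively, from Minkowski's inequality, differentiation in $h$, and integration by parts in $y$. The spaces $B^t_{2\infty}$ are real interpolation spaces of the $H^k$. So for a fixed $0<t<\min(1,s,S-s)$, interpolation gives
$$\|P_hf-f\|_{s-t,2}\le Ch^t,\qquad\|P_hf\|_{s+t,2}\le Ch^{-t}.$$
For $h=2^{-i}$ we use the first bound when $j\le i$ and the second when $j>i$, and find $2^{js}\|Q_jP_hf\|_2\le B+C2^{-t|j-i|}$. Also $\Lip(P_hf)\le Ch^{-d-1}$. Thus $u=p^{-1}\sum_{i=p+1}^{2p}P_{2^{-i}}f$ is nonnegative, with
$$\|u\|_{s,2}\le B+C/p,\qquad\|u-f\|_2\le C2^{-tp},\qquad\Lip(u)\le C2^{(2d+2)p}.$$

Let $v=K_{(2d+3)p}u+Q_{J_0}(f-u)$. Since $\|Q_ju\|_\infty\le C2^{-j}\Lip(u)$ for $j>J_0$, we have $\|v-u\|_\infty\le C2^{-tp}$. Moreover $Q_{J_0}v=Q_{J_0}f$, so $\int v=1$. Put $g=(1-C_1/p)v+C_1/p$. If the constant $C_1$ is large, then $g\ge1/p$ and $2^{js}\|Q_jg\|_2\le B$ for $j>J_0$. At $j=J_0$ the same bound holds by convexity, because $\|1\|_2\le\|Q_{J_0}f\|_2$. The other claims follow from $\|g-f\|_2\le C/p$ and the fact that $g$ involves only levels below $(2d+3)p$.
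\end{proof}

For $a\in\mathbb A_n$, $j\ge j_n$ and $\lambda\in\mathcal Z_j$ define $\theta_\lambda\ge0$ by
$$\theta_\lambda^2=\frac{a_j\,g(x_\lambda)^2}{\sum_{\lambda'\in\mathcal Z_j}g(x_{\lambda'})^2}.$$
With independent uniform signs $\beta_\lambda$ put $h_\beta=\sum_\lambda\beta_\lambda\theta_\lambda\psi_\lambda$ and $f_\beta=g+h_\beta$. The denominator above is $N_j\sigma^2(1+O(n^{-c}))$, so $\theta_\lambda^2\le n^{o(1)}a_j/N_j$ and
$$\|h_\beta/g\|_\infty\le n^{o(1)}\sum_{j\ge j_n}b_j^{1/2}\le n^{-c}.$$
Hence $f_\beta\in\Sigma(r)$ and $e(f_\beta)=a$ for every $\beta$. Let $\bar P_a=E_\beta\Pr_{f_\beta}$ be the mixture law of the sample, and $Z_a$ its density with respect to $\Pr_g$. Put $\nu=(\kappa/\sigma)\mu(a)$ and $\theta_*=\sup_\lambda\theta_\lambda$. For $|\mu(a)|\le\log n$ the definitions give
\begin{equation}\label{theta}
n^2\sum_\lambda\frac{\theta_\lambda^4}{g(x_\lambda)^2}=2|\nu|^2(1+O(n^{-c})),\qquad n\theta_*^2\le n^{-c},\qquad\theta_*^2\le n^{-c}\|a\|_1 .
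\end{equation}

\begin{lemma}\label{mix}
Uniformly over $a\in\mathbb A_n$ with $|\mu(a)|\le\log n$:\newline
a) $E_gZ_a^2\le\exp((1+n^{-c})|\nu|^2)$.\newline
b) $E_gZ_a\log Z_a\le(1+o(1))|\nu|^2/2$.\newline
c) If $\|a\|_1^{1/2}>(1+1/\log n)\delta$, then $E_\beta\Pr_{f_\beta}\{f_\beta\in C_n,\ |C_n|\le\delta\}=o(1)$ for any confidence set $C_n$.
\end{lemma}

\begin{proof}
a) For an independent copy $\beta'$ of $\beta$,
$$E_gZ_a^2=E\Big(1+\int\frac{h_\beta h_{\beta'}}g\Big)^n\le Ee^{\langle\beta,W\beta'\rangle},\qquad W_{\lambda\lambda'}=n\theta_\lambda\theta_{\lambda'}\int\frac{\psi_\lambda\psi_{\lambda'}}g .$$
The series for $h_\beta$ converges uniformly, so it suffices to bound the right side when finitely many levels are present. Since $\cosh x\le e^{x^2/2}$, replacing first $\beta'$ and then $\beta$ by standard normal vectors can only increase the expectation. As $\|W\|_{\op}\le pn\theta_*^2\le n^{-c}$, it is at most
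$$\det(I-W^2)^{-1/2}\le\exp\Big(\frac{\|W\|_{\HS}^2}{2(1-\|W\|_{\op}^2)}\Big).$$
By $2\theta_\lambda^2\theta_{\lambda'}^2\le\theta_\lambda^4+\theta_{\lambda'}^4$ and Bessel's inequality, $\|W\|_{\HS}^2\le n^2\sum_\lambda\theta_\lambda^4\|\psi_\lambda/g\|_2^2$. On the support of $\psi_\lambda$ we have $g=g(x_\lambda)(1+O(n^{-c}))$, so (\ref{theta}) gives the claim.

b) Let $\bar\beta_{k\lambda}$ be the posterior mean of $\beta_\lambda$ given $X_1,\dots,X_k$. Under $\bar P_a$ the conditional density of $X_{k+1}$ is $g+\bar h_k$, where $\bar h_k=\sum_\lambda\bar\beta_{k\lambda}\theta_\lambda\psi_\lambda$ and $\|\bar h_k/g\|_\infty\le n^{-c}$. The chain rule for relative entropy and Taylor's formula yield
$$E_gZ_a\log Z_a\le\frac{1+o(1)}2\sum_{k<n}E\int\frac{\bar h_k^2}g\le\frac{1+o(1)}2\sum_{k<n}\sum_\lambda\frac{\theta_\lambda^2}{g(x_\lambda)}E\bar\beta_{k\lambda}^2 .$$
In the second step we replaced $\psi_\lambda/\sqrt g$ by $\psi_\lambda/\sqrt{g(x_\lambda)}$. By bounded overlap, the resulting $L^2$-error from level $j$ is at most $n^{o(1)}2^{-j}\|Q_j\bar h_k\|_2$, and these errors sum to at most $n^{-c}\|\bar h_k\|_2$.

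To bound $E\bar\beta_{k\lambda}^2$ we use the familiar device of revealing all the other signs, which by Jensen's inequality can only increase it. Two densities $f_+,f_-$ then remain, with $f_+-f_-=2\theta_\lambda\psi_\lambda$. If $F_\pm$ are their $k$-fold products, the posterior mean of $\beta_\lambda$ has second moment
$$\int\frac{(F_+-F_-)^2}{2(F_++F_-)}\le\int\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\le k\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le(1+o(1))\frac{k\theta_\lambda^2}{g(x_\lambda)}.$$
Since $\sum_{k<n}k\le n^2/2$, the claim follows from (\ref{theta}).

c) Put $t=\|a\|_1-\delta^2$, so that $t\ge\|a\|_1/(2\log n)$. We have $\|h_\beta\|_2^2=\|a\|_1$. For any fixed $u\in L^2$, Hoeffding's inequality and $(t+\|u\|_2^2)^2\ge4t\|u\|_2^2$ give
$$\Pr_\beta\{\|h_\beta-u\|_2\le\delta\}=\Pr_\beta\{2\langle h_\beta,u\rangle\ge t+\|u\|_2^2\}\le e^{-t/(2\theta_*^2)}.$$
So any fixed set of size at most $\delta$ contains $f_\beta$ with probability at most $e^{-t/(2\theta_*^2)}$. The likelihood ratio of $\Pr_{f_\beta}$ to $\Pr_g$ has second moment $(1+\int h_\beta^2/g)^n\le e^{pn\|a\|_1}$. We apply the Cauchy--Schwarz inequality under the product of the law of $\beta$ and $\Pr_g$. The square of the probability in c) is then at most
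$$\exp\Big\{-\frac{\|a\|_1}{\theta_*^2}\Big(\frac1{4\log n}-pn\theta_*^2\Big)\Big\},$$
which tends to zero by (\ref{theta}).
\end{proof}

\subsection{From Confidence Sets to Gaussian Tests}

The next proposition provides one Gaussian test that works for all spectra at once. The second moment in Lemma \ref{mix}a) is already accounted for by the statistic $T$, and this forces $T$ to be asymptotically sufficient.

\begin{proposition}\label{lower}
There is $\eta_n\to0$ with the following property. If $\sup_{f\in\Sigma(s)}\Pr_f\{|C_n|>\delta\}\le\alpha'$, then some test $\phi$ of level $\alpha'$ satisfies
$$1-\pi_\phi(\mu(a))\le\eta_n+\sup\big\{\Pr_f\{f\notin C_n\}:f\in\Sigma(r),\ e(f)=a\big\}$$
for all $a\in\mathbb A_n$ with $\|a\|_1^{1/2}>(1+\eta_n)\delta$.
\end{proposition}

\begin{proof}
Suppose first that $|\mu(a)|^2\le(\log n)^{2/3}$, so that $e^{|\nu|^2}=n^{o(1)}$. Let $\nu'$ be the restriction of $\nu$ to $I_n$. By (\ref{invisible}), $|\nu|^2-|\nu'|^2\le n^{-c}$. Put $Y=(T+n^{-c_0}\xi)/\sigma$. Since $\|f_\beta\|_2^2=\sigma^2+O(n^{-c})$, Proposition \ref{clt}c) gives $c_1>0$ such that, in total variation, the law of $Y$ is within $n^{-4c_1}$ of $N(0,I)$ under $\Pr_g$, and within $n^{-4c_1}$ of $N(\nu',I)$ under $\bar P_a$.

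Let $\Lambda(y)=\exp(\langle\nu',y\rangle-|\nu'|^2/2)$ and $\Lambda_*=\min(\Lambda,n^{c_1})$. Using $\Lambda_*\ge\Lambda-n^{-c_1}\Lambda^2$ we find
\begin{align*}
E_g\Lambda_*(Y)^2&\le e^{|\nu'|^2}+n^{-2c_1},\\
E_gZ_a\Lambda_*(Y)&\ge E\Lambda_*(\nu'+\xi)-n^{-3c_1}\ge e^{|\nu'|^2}-n^{-c_1}e^{3|\nu'|^2}-n^{-3c_1}.
\end{align*}
With Lemma \ref{mix}a) this gives
\begin{equation}\label{suff}
E_g(Z_a-\Lambda_*(Y))^2\le e^{(1+n^{-c})|\nu|^2}-e^{|\nu'|^2}+o(1)=o(1).
\end{equation}

Define $\phi_0(y)=\Pr_g\{|C_n|>\delta\mid Y=y\}$, regarded as a test that ignores the coordinates outside $I_n$. It does not depend on $a$, and $\pi_{\phi_0}(0)\le\alpha'+o(1)$. By (\ref{suff}),
$$\bar P_a\{|C_n|>\delta\}=E_g\phi_0(Y)\Lambda_*(Y)+o(1)\le E\phi_0(\xi)\Lambda(\xi)+o(1)=\pi_{\phi_0}(\nu)+o(1).$$
Lemma \ref{base} gives $|\nu-\mu(a)|\le C(\log n)^{1/3}/p\to0$, so we may replace $\nu$ by $\mu(a)$. If $\|a\|_1^{1/2}>(1+1/\log n)\delta$, Lemma \ref{mix}c) now shows that
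$$1-\pi_{\phi_0}(\mu(a))\le\bar P_a\{|C_n|\le\delta\}+o(1)\le E_\beta\Pr_{f_\beta}\{f_\beta\notin C_n\}+o(1).$$

For $|\mu(a)|^2>(\log n)^{2/3}$ use the test $\phi_1=1\{\sum_{j\in I_n}(y_j^2-1)>(\log n)^{2/3}/2\}$. For every $a\in\mathbb A_n$ the sum has mean $|\mu(a)|^2-o(1)$ and variance at most $C\log n+4|\mu(a)|^2$. By Chebyshev's inequality both errors of $\phi_1$ are $o(1)$. The test $\phi=(1-\eta_n')\max(\phi_0,\phi_1)$, with $\eta_n'\to0$ slowly enough, has the required properties. For the finitely many remaining $n$ take $\eta_n=1$, with $\sup\emptyset=0$.
\end{proof}

\subsection{Proof of Theorem \ref{general} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{general}]
For Part A let $\delta=G_n(A,\alpha)$. Some test of level $\alpha'$ has power at least $1-\alpha$ at $\mu(a)$ for all $a\in A$ with $\|a\|_1^{1/2}>\delta+L\eps_n$. Apply Proposition \ref{upper} to this test, and note that the indicator there vanishes on $\Sigma(s)$. Part B follows from Proposition \ref{lower}, because $\mathcal P_n(A)$ contains every $f\in\Sigma(r)$ with $e(f)\in A$. The constants in the two propositions do not depend on $\alpha$ or $A$, which gives the last assertion.
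\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part A follows from Theorem \ref{general} and (\ref{NP}), since $\mu$ is linear and $\{a\in A_n:\|a\|_1>M\eps_n^2\}$ is convex.

For Part B write $u_j=u_{nj}$ and $x_0=z_{\alpha/(1-\alpha')}$, so that $(1-\alpha')\Phi(-x_0)=\alpha$. Suppose that (\ref{kraft}) holds, and fix $x<x_0$. As $\min_ju_j\to\infty$, the Gaussian tail bound gives $t_n:=\sum_{j\in H_n}\Phi(x-u_j)\to0$. Reject if $y_j>u_j-x$ for some $j\in H_n$, and otherwise reject with probability $\alpha'-t_n$. This test has level $\alpha'$, and its type-two error on $A_n$ is at most $(1-\alpha'+t_n)\Phi(-x)$. Letting $x$ increase slowly to $x_0$, we get $G_n(A_n,\alpha_n)=0$ for some $\alpha_n\to\alpha$.

For the converse we use a truncated likelihood ratio, as is usual in sparse detection \cite{IS03}. Suppose that $s_n:=\sum_{j\in H_n}e^{-(u_j-x)^2/2}\to\infty$ along a subsequence, for some $x<x_0$. Choose a level $l$ with $2^l\simeq n^{2/(4r+d)}\log n$. Then $nb_l/\sqrt{N_l}\to0$, so $l\notin H_n$. Also $b_l/\eps_n^2\to\infty$, because $s>2r$. For $j\in H_n$ let $a^{(j)}\in A_n$ have $\mu_j(a^{(j)})=u_j$, $a^{(j)}_l=b_l$, and all other coordinates zero. With $p_j=e^{-(u_j-x)^2/2}/s_n$ put
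$$\Lambda=\sum_{j\in H_n}p_je^{u_j\xi_j-u_j^2/2}\,1\{\xi_j\le u_j-x\}.$$
The summands are independent and lie in $[0,1/s_n]$, and $E\Lambda=\Phi(-x)$. So the variance of $\Lambda$ is at most $1/s_n$. For any test of level $\alpha'$, along the subsequence,
$$\sum_jp_j\big(1-\pi_\phi(\mu(a^{(j)}))\big)\ge E(1-\phi(\xi))\Lambda-o(1)\ge(1-\alpha')\Phi(-x)-o(1).$$
The limit exceeds $\alpha$. Hence, for any $\alpha_n\to\alpha$, we have $G_n(A_n,\alpha_n)\ge b_l^{1/2}$ infinitely often, and Theorem \ref{general} excludes adaptation.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We first record two consequences of (\ref{Delta}). For $u>0$, the set of $a\in\mathbb A_n$ with $\|a\|_1^{1/2}>\Delta_n(\kappa u)$ is convex, and $|\mu(a)|>u$ on it. So there is a unit vector $w=w(u)$ with
\begin{equation}\label{half}
\langle w,\mu(a)\rangle\ge u\quad\text{whenever }a\in\mathbb A_n,\ \|a\|_1^{1/2}>\Delta_n(\kappa u).
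\end{equation}
The test $\phi_u=1\{\langle w,y\rangle>z_{\alpha'}\}$ has level $\alpha'$, and power at least $\Phi(u-z_{\alpha'})$ on this set.

In the other direction let $u\le\log n$. Take the maximiser in (\ref{Delta}) for $v=\kappa u$, and delete its coordinates $j<j_n$. By the Cauchy--Schwarz inequality and (\ref{levels}), they sum to at most $CuN_{j_n}^{1/2}/n\le\eps_n^2$. We obtain $a(u)\in\mathbb A_n$ with
\begin{equation}\label{worst}
|\mu(a(u))|\le u,\qquad\|a(u)\|_1^{1/2}\ge\Delta_n(\kappa u)-\eps_n.
\end{equation}
Since $\|h-Kh\|_2\le L\eps_n$ for $h\in\Sigma(s)$,
\begin{equation}\label{far}
\|f-\Sigma(s)\|_2\ge\Delta_n(\kappa u)-(L+1)\eps_n\quad\text{whenever }e(f)=a(u).
\end{equation}

\begin{proof}
\emph{Upper bounds.} If $\alpha+\alpha'\ge1$, apply Proposition \ref{upper} with $\delta=0$ and the constant test $\phi=\alpha'$. Assume from now on that $z:=z_\alpha+z_{\alpha'}>0$.

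With $\delta=\rho_n^*$ and $\phi=\phi_z$, Proposition \ref{upper} gives a set that is honest for $\Sigma(r)$. On $\Sigma(s)$ its size exceeds $\rho_n^*+2L\eps_n$ with probability at most $\alpha'$. If $s\le2r$, then $\rho_n^*=O(\eps_n)$ by (\ref{scale}), and the set is adaptive. If $s>2r$, then $\eps_n=o(\rho_n^*)$, and we obtain the last claim of Part B.

Now let $s>2r$ and $\liminf_n\rho_n/\rho_n^*\ge1$. By the regularity of $\Delta_n$ there are $u_n\to z$ with $\rho_n-L\eps_n>\Delta_n(\kappa u_n)$ for large $n$. Apply Proposition \ref{upper} with $\delta=0$ and $\phi=\phi_{u_n}$. The resulting set is adaptive. By (\ref{tail}) and (\ref{half}), its coverage on $\Sigma(s)\cup\tilde\Sigma(r,\rho_n)$ is at least $\Phi(u_n-z_{\alpha'})-\eta_n$, which tends to $1-\alpha$.

\emph{Lower bounds.} Let $s>2r$, and restrict $n$ to a subsequence on which $\rho_n\le(1-\eta)\rho_n^*$ for some $\eta>0$. Let $C_n$ be honest, with $\sup_{f\in\Sigma(s)}\Pr_f\{|C_n|>\delta_n\}\le\alpha'$. Fix $u<z$ so near to $z$ that $\Delta_n(\kappa u)\ge(1-\eta/2)\rho_n^*$ for all $n$. By (\ref{far}), for large $n$ every $f\in\Sigma(r)$ with $e(f)=a(u)$ belongs to the model.

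If $\|a(u)\|_1^{1/2}>(1+\eta_n)\delta_n$ held infinitely often, Proposition \ref{lower} would give tests of level $\alpha'$ with power at least $1-\alpha-o(1)$ at $\mu(a(u))$. But by (\ref{NP}) and (\ref{worst}) this power is at most $\Phi(u-z_{\alpha'})<1-\alpha$. Hence $\liminf\delta_n/\Delta_n(\kappa u)\ge1$ along the subsequence. Letting $u\uparrow z$ gives $\liminf\delta_n/\rho_n^*\ge1$ along it. This proves the lower bound in Part B. It also excludes $\delta_n=M\eps_n$ whenever $\liminf_n\rho_n/\rho_n^*<1$, which is the necessity in Part A.
\end{proof}

\subsection{Proof of Theorem \ref{mean}}

\begin{proof}
Write $x_n=\sqrt{2q\gamma\log n}$. Then $e^{-x_n^2/2}=n^{-q\gamma}$ and $n^\gamma\eps_n=n^{-2r/(4r+d)}$.

A) By the regularity of $\Delta_n$ there is $\eta>0$ such that $\rho_n-L\eps_n>\Delta_n(\kappa(1+2\eta)x_n)$ for large $n$. Take $w=w((1+2\eta)x_n)$ from (\ref{half}), and put $W_n=\kappa^{-1}\sum_{j\in I_n}w_jT_j$.

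We need a fallback that is smaller than $\bar C_n$ on $\Sigma(s)$. For $l_n\le j<J_n$ let $\hat e_j=2\max(U_j,0)+N_j^{1/2}(\log n)/n$. On $\Omega_n$,
$$e_j\le\hat e_j\le3e_j+2N_j^{1/2}(\log n)/n.$$
Define
$$R_n^2=C_0^2\eps_n^2+\sum_{l_n\le j<J_n}\min(\hat e_j,b_j)+\sum_{j\ge J_n}b_j .$$
On $\Omega_n$ we have $\|f-\hat f_n\|_2\le R_n$ for all $f\in\Sigma(r)$. Splitting the sum at $2^j\simeq n^{2/(4r+d)}$ shows that, for $f\in\Sigma(s)$, also $R_n^2\le Cn^{2\gamma}\eps_n^2\log n$ on $\Omega_n$.

If $\mathcal E_n$ occurs and $W_n\le(1+\eta)x_n$, report the ball of radius $2L\eps_n$ about $\hat f_n$. Otherwise report $\bar C_n$ or the ball of radius $R_n$ about $\hat f_n$, whichever has the smaller radius. Clearly $|C_n|\le M\bar\eps_n$.

On $\Omega_n$ this set covers $f$ if $f\in\Sigma(s)$. If $f\in\tilde\Sigma(r,\rho_n)$, it covers $f$ unless $f$ is close and $W_n\le(1+\eta)x_n$. For close $f\in\tilde\Sigma(r,\rho_n)$, the bounds (\ref{tail}), (\ref{half}) and (\ref{invisible}) give $E_fW_n\ge(1+2\eta)x_n-o(1)$. By Proposition \ref{clt}a) and b), $W_n-E_fW_n$ is bounded in probability, uniformly over close $f$. So the coverage tends to one uniformly.

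For $f\in\Sigma(s)$ we have $\|f\|_2\le\kappa$. Proposition \ref{clt}a), b) and (\ref{invisible}) then give
$$\Pr_f\{W_n>(1+\eta)x_n\}\le Cn^{-(1+\eta)q\gamma}.$$
Since $\Omega_n\subset\mathcal E_n$, we conclude that
$$E_f|C_n|^q\le(2L\eps_n)^q+C\big(n^\gamma\eps_n\sqrt{\log n}\big)^qn^{-(1+\eta)q\gamma}+Ce^{-c(\log n)^2}\le M\eps_n^q.$$
For the finitely many remaining $n$ take a single point.

B) Pass to a subsequence on which $\rho_n/\rho_n^{(q)}$ stays below a constant less than one. By (\ref{far}) we can fix $0<\eta<1$ so small that, for $a=a((1-\eta)x_n)$ and large $n$, all the densities $f_\beta$ lie in $\mathcal P_n$. By (\ref{worst}) and (\ref{scale}), $\|a\|_1^{1/2}/(n^\gamma\eps_n)\to\infty$. As $\|a\|_1^{1/2}\le\Delta_n(\kappa|\mu(a)|)$, it follows that $|\nu|\to\infty$. Also $(1+\eta)|\nu|^2\le x_n^2$ for large $n$, because $\sigma\to\kappa$.

Let $\mathcal A=\{|C_n|>n^\gamma\eps_n\}$. By Lemma \ref{mix}c),
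$$E_\beta\Pr_{f_\beta}\{f_\beta\in C_n\}\le\bar P_a(\mathcal A)+o(1),$$
so it remains to prove that $\bar P_a(\mathcal A)\to0$. Markov's inequality and (\ref{moment}) give
$$\Pr_g(\mathcal A)\le Mn^{-q\gamma}\le Me^{-(1+\eta)|\nu|^2/2}.$$
Fix $0<t<1/2$, and let $\mathcal B$ be the event $\sum_{j\in I_n}\nu_jT_j>(1-t)\sigma|\nu|^2$. Under $g$ we have $T_j=D_j$ for $j\in I_n$, while under each $f_\beta$ we have $m_j=\sigma\nu_j$. Proposition \ref{clt}a), b) and (\ref{invisible}) therefore give
$$\Pr_g(\mathcal B)\le Ce^{-(1-2t)|\nu|^2/2},\qquad\bar P_a(\mathcal B)\to1.$$
Consider the random variable
$$F=\tfrac12|\nu|^2\max\big((1+\eta)1_{\mathcal A},(1-2t)1_{\mathcal B}\big)\ge\tfrac12|\nu|^2\big(\eta1_{\mathcal A}+(1-2t)1_{\mathcal B}\big).$$
The two bounds under $\Pr_g$ show that $E_ge^F\le C$. The entropy inequality $E_gZ_aF\le E_gZ_a\log Z_a+\log E_ge^F$ and Lemma \ref{mix}b) now yield
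$$\eta\bar P_a(\mathcal A)+(1-2t)\bar P_a(\mathcal B)\le1+o(1).$$
Thus $\limsup\bar P_a(\mathcal A)\le2t/\eta$ along the subsequence. Since $t$ is arbitrary, $\bar P_a(\mathcal A)\to0$.
\end{proof}

\end{document}
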